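\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[text={440pt,620pt},centering]{geometry}

\newcommand{\Y}{\mathbf Y}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\W}{\mathbf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\HR}{H\"usler--Reiss}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

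\begin{document}
\title{The effective sample size of extremal partial correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Engelke, Gnecco and R\"ottger learn extremal causal graphs with a Fisher z-test based on the empirical variogram. They conjecture that, for $n$ observations of a \HR{} Pareto vector, the statistic has asymptotic variance one, as it has for $n$ Gaussian observations. We disprove this in every dimension $d\ge3$ and show that the largest asymptotic variance is $(4/27+o(1))d$. Optimal reweighting of the empirical variogram only reduces the worst case to $d^{2/3}$, up to logarithmic factors. The conjectured value is nevertheless the right target. We construct a closed-form estimator of the \HR{} precision matrix that is exactly unbiased for $n\ge d+4$, and whose z-transforms have asymptotic variance at most one for all parameters and dimensions. No regular estimator has a smaller worst case. These results concern exact Pareto samples. We also show that the original test fails in high dimensions for rank-transformed data from a structural causal model.
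\end{abstract}

\maketitle

\section{Introduction}

Extremal dependence between variables indexed by $V=\{1,\dots,d\}$ is described by a multivariate Pareto vector $\Y=(Y_k:k\in V)$. If $\Y$ follows a \HR{} distribution with variogram matrix $\Gamma$, then extremal conditional independence is characterized by
\begin{equation}\label{eq:null}
Y_i\perp_e Y_j\mid \Y_S\quad\Longleftrightarrow\quad \rho_{ij\mid S}=0,
\end{equation}
where the extremal partial correlation $\rho_{ij\mid S}$ is an explicit function of $\Gamma$. \citet{EGR} study the tails of structural causal models (SCMs) and base two structure learning algorithms on~\eqref{eq:null}.

The observations in which one fixed component is extreme have Gaussian increments, so Fisher's z-test applies to them. They may, however, be a small part of the sample. In order to use all $n$ observations of $\Y$, \citet[Section 5.1]{EGR} estimate $\rho_{ij\mid S}$ from the empirical variogram, which is an average over the $d$ possible conditioning components. They conjecture that the resulting z-transform is asymptotically normal with standard deviation $(n-|S|-3)^{-1/2}$, and they calibrate both algorithms accordingly. If $v$ denotes the asymptotic variance on the scale $\sqrt n$, then $n/v$ is the effective sample size and the conjecture states that $v=1$.

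We determine how far this is from the truth and how much can be gained by changing the estimator. The worst case of $v$ over all $d$-dimensional \HR{} distributions is as follows.
\begin{center}
\medskip
\begin{tabular}{lll}
\hline
Estimator & Worst-case variance & \\
\hline
Empirical variogram & $(4/27+o(1))\,d$ & Theorem~\ref{thm:equal}\\
Empirical variogram with optimal weights & $d^{2/3+o(1)}$ & Theorem~\ref{thm:weights}\\
Best regular estimator & $1$ & Theorems~\ref{thm:new} and~\ref{thm:lower}\\
\hline
\end{tabular}
\medskip
\end{center}
Here $v$ is computed for exact Pareto samples with $d$ fixed and $n\to\infty$, and the terms $o(1)$ refer to $d\to\infty$.

The first two lower bounds already hold under the null hypothesis for SCMs on trees. At any fixed significance level, the two algorithms can therefore keep a given false edge with probability arbitrarily close to one if $d$ is large. The second row shows that the loss is not only a matter of calibration, since even weights chosen with knowledge of $\Gamma$ lose a power of the dimension.

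The third row is attained in closed form. We estimate the precision matrix $\Theta$ by a multiple of the inverse sample covariance matrix of the centered observations, plus the coefficients of a linear regression for the position of the largest component. For $n\ge d+4$, this estimator satisfies
\[
\EE\tilde\Theta=\Theta,\qquad \Var(\tilde\Theta_{kl})\le\frac{\Theta_{kk}\Theta_{ll}+\Theta_{kl}^2}{n-d-3},\qquad k,l\in V,
\]
whatever the value of $\Gamma$. When it replaces the empirical variogram, the original critical values give a test that is asymptotically valid.

Section~\ref{sec:prelim} contains the preliminaries. The empirical variogram is studied in Section~\ref{sec:vario} and the new estimator in Section~\ref{sec:new}. The proofs are collected in Appendix~\ref{app}.

\subsection{Related work}

Extremal conditional independence is due to \citet{EH}. For the \HR{} family it has been described through the precision matrix \citep{HES}, modular functions \citep{DER} and vanishing minors \citep{ACGR}. Estimation from the increments given one extreme component goes back to \citet{EMKS}. The empirical variogram and its weighted versions were introduced by \citet{EV}, and \citet{ELV} prove concentration bounds. More recently, \citet{HS} obtained asymptotic normality for a variogram estimator based on clipped moments, and \citet{BCEV} linearized empirical tail dependence functions in high dimensions. For exact Pareto samples, asymptotic normality of the empirical variogram is routine. Our concern is the size of the variance, and we know of no earlier resolution of the conjecture.

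Maximum likelihood estimation for this family is treated by \citet{HD}. It requires multivariate normal probabilities, which \citet{FD} and \citet{LO} avoid through weighted forms of score matching \citep{Hyv}. Our estimator rests on the same principle of integration by parts, applied without weights to the law of the increments. Its bias correction follows the identities of \citet{Stein} and \citet{Haff}. To our knowledge, the exact unbiasedness and the comparison with Gaussian sampling, uniformly in $d$ and $\Gamma$, are new.

We borrow two further ideas. The representation in Section~\ref{sec:geom} is a version of the Gaussian storm model of \citet{Smith}, and the upper bound in Theorem~\ref{thm:weights} uses a convexity theorem of \citet{Chen}.

\section{Preliminaries}\label{sec:prelim}

\subsection{\HR{} distributions}

Throughout, $d\ge3$, the unit vectors of $\RR^d$ are $e_1,\dots,e_d$, and $C=I-\one\one^\top/d$. We write $A^+$ for the Moore--Penrose inverse, $\sym A=(A+A^\top)/2$, and $\bar\Phi=1-\Phi$ for the standard normal survival function.

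A variogram matrix has entries $\Gamma_{kl}=|p_k-p_l|^2$ for affinely independent points $p_1,\dots,p_d\in\RR^{d-1}$. The corresponding \HR{} Pareto vector $\Y$ takes values in $\{y\in\RR^d:\max_k y_k>0\}$ and satisfies
\[
\PP(Y_k>0)=1/\theta,\qquad (\Y\mid Y_k>0)\stackrel d= E\one+\W^k,\qquad k\in V.
\]
Here $\theta\in[1,d]$ is the extremal coefficient and $E$ is standard exponential. The vector $\W^k$ is Gaussian and independent of $E$, with
\[
\EE W^k_l=-\Gamma_{kl}/2,\qquad \Cov(W^k_l,W^k_m)=\ip{p_l-p_k}{p_m-p_k}.
\]
The precision matrix is $\Theta=(-C\Gamma C/2)^+$. On its support, the log-density of $\Y$ equals $-y^\top\Theta y/2$ plus an affine function whose coefficients sum to $-1$ \citep{HES}.

For distinct $i,j\in V$ and a nonempty set $S\subseteq V\setminus\{i,j\}$, the extremal partial correlation $\rho_{ij\mid S}$ is the partial correlation of $W^k_i$ and $W^k_j$ given $\W^k_{S\setminus k}$. It does not depend on the choice of $k\in S$ \citep[Section 5.1]{EGR}. We denote its z-transform by
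\[
\zeta=\zeta(\Gamma)=\artanh\rho_{ij\mid S}.
\]

\subsection{The empirical variogram}

Let $\Y_1,\dots,\Y_n$ be independent copies of $\Y$, and let $\hat\Gamma^{(k)}_{lm}$ be the sample variance of $Y_{tl}-Y_{tm}$ over the observations $t$ with $Y_{tk}>0$. For weights $w\in\RR^d$ with $\one^\top w=1$, put
\[
\hat\Gamma_w=\sum_{k\in V}w_k\hat\Gamma^{(k)},\qquad \hat\zeta_w=\zeta(\hat\Gamma_w).
\]
Estimators are defined arbitrarily on events of vanishing probability where their formulas do not apply. The empirical variogram has the equal weights $\bar w=\one/d$. At nominal level $\alpha\in(0,1)$, the test of \citet{EGR} rejects~\eqref{eq:null} if
\begin{equation}\label{eq:test}
\sqrt{n-|S|-3}\;|\hat\zeta_{\bar w}|>q_\alpha,\qquad q_\alpha=\Phi^{-1}(1-\alpha/2).
\end{equation}

\subsection{A geometric representation}\label{sec:geom}

Translate the points so that $\sum_kp_k=0$, and let $L$ be the $d\times(d-1)$ matrix with rows $p_k^\top$. Then
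\[
L^+L=I,\qquad LL^+=C,\qquad \Theta=(L^+)^\top L^+.
\]
Let $\varphi_k$ be the density of $N(p_k,I)$ on $\RR^{d-1}$. The first lemma identifies $\Y$ with a uniformly distributed point below these $d$ densities.

\begin{lemma}\label{lem:geom}
Let $\Z=L^+(Y_k+|p_k|^2/2)_{k\in V}$. The variable $U=e^{-Y_k}\varphi_k(\Z)$ does not depend on $k$, and $(\Z,U)$ is uniform on
\[
\{(z,u):0<u<\max_k\varphi_k(z)\}.
\]
In particular, $Y_k>0$ if and only if $U<\varphi_k(\Z)$, we have $\theta=\int\max_k\varphi_k$, and $\Z$ has density $\theta^{-1}\max_k\varphi_k$.
\end{lemma}

The extremal correlations are the overlaps
\[
\chi_{kl}=\int\min(\varphi_k,\varphi_l)=2\bar\Phi\big(\sqrt{\Gamma_{kl}}/2\big).
\]
For a symmetric matrix $B$ of size $d-1$, let $\Gamma[B]$ have entries $(p_k-p_l)^\top B(p_k-p_l)$, so that $\Gamma=\Gamma[I]$.

\begin{lemma}\label{lem:diff}
There are orthonormal vectors $a,b\in\RR^{d-1}$ such that, as $B\to0$,
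\[
\zeta(\Gamma[I+B])=\zeta+a^\top Bb+O(\|B\|^2).
\]
If $\rho_{ij\mid S}=0$, then $a$ and $b$ are the directions of the residuals of $p_i$ and $p_j$ after projection on the affine hull of $\{p_k:k\in S\}$.
\end{lemma}

All our counterexamples belong to one family.

\begin{example}\label{ex:star}
The star model with parameters $\sigma_2,\dots,\sigma_d>0$ is the SCM
\begin{equation}\label{eq:star}
X_1:=\varepsilon_1,\qquad X_k:=X_1+\sigma_k\varepsilon_k-\sigma_k^2/2,\quad k=2,\dots,d,
\end{equation}
with independent noise variables, where $\varepsilon_1$ is standard exponential and the others are standard normal. Its Pareto limit is \HR{} with $p_k=p_1+\sigma_ku_k$ for an orthonormal basis $u_2,\dots,u_d$. In this model we always take $(i,j)=(2,3)$ and, unless stated otherwise, $S=\{1\}$. For every $S$ containing node $1$, the null hypothesis~\eqref{eq:null} holds and $(a,b)=(u_2,u_3)$.
\end{example}

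\section{The variance of the empirical variogram}\label{sec:vario}

\subsection{Asymptotic normality}

With $a,b$ as in Lemma~\ref{lem:diff}, define
\[
H_k(z)=\ip{z-p_k}{a}\ip{z-p_k}{b},\qquad c_{kl}=\int\min(\varphi_k,\varphi_l)\,H_kH_l.
\]

\begin{proposition}\label{prop:clt}
As $n\to\infty$, we have $\sqrt n(\hat\zeta_w-\zeta)\to N(0,v(w))$ in distribution, where
\begin{equation}\label{eq:v}
v(w)=\theta\sum_{k,l\in V}w_kw_lc_{kl}.
\end{equation}
If $p_k-p_l$ is orthogonal to $a$ and $b$, then $c_{kl}=\chi_{kl}$. In general,
\begin{equation}\label{eq:holder}
|c_{kl}|\le\min\big(1,\,4q^2\chi_{kl}^{1-1/q}\big)\qquad\text{for all }q\ge1.
\end{equation}
\end{proposition}

An observation enters $\hat\Gamma_{\bar w}$ once for each of its extreme components. The factor $\theta$ in~\eqref{eq:v} is large if many components tend to be extreme alone, and the double sum is large if many tend to be extreme together. Both can occur in the same model. A small fraction of the observations then carries most of the weight.

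\subsection{Equal weights}

\begin{thm}\label{thm:equal}
Let $v_d$ be the supremum of $v(\bar w)$ over all $d$-dimensional variogram matrices and all $i,j,S$.
\begin{enumerate}
\item[(a)] For every $d\ge3$ there is a star model with $v(\bar w)>1$.
\item[(b)] We have $v_d/d\to4/27$ as $d\to\infty$. The limit is the same if the supremum is restricted to star models.
\end{enumerate}
\end{thm}

\begin{example}\label{ex:cluster}
Let $1\le h\le d-2$. In the star model, send $\sigma_k\to0$ for $h-1$ leaves other than $2$ and $3$, and $\sigma_k\to\infty$ for the remaining leaves. The root and the first group of leaves form a cluster of size $h$. By Lemma~\ref{lem:geom}, $\theta\to d-h+1$. By Proposition~\ref{prop:clt}, $c_{kl}\to1$ inside the cluster and on the diagonal, and $c_{kl}\to0$ otherwise. Hence
\begin{equation}\label{eq:cluster}
v(\bar w)\to\frac{(d-h+1)(h^2+d-h)}{d^2}.
\end{equation}
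For $(d,h)=(12,8)$ the limit is about $2.36$, and for $(d,h)=(31,21)$ it is about $5.16$. At nominal level $5\%$, the corresponding rejection probabilities of~\eqref{eq:test} are about $20\%$ and $39\%$.
\end{example}

The extremal PC-algorithm and the extremal pruning algorithm of \citet{EGR} may try several conditioning sets for each edge. This does not remove the problem.

\begin{corollary}\label{cor:pc}
Run the sample version of either algorithm at a fixed level $\alpha$ on exact Pareto samples from a star model. For pruning, suppose that the input graph contains the edge $2\to3$. Then
\[
\liminf_{n\to\infty}\PP(\text{nodes $2$ and $3$ are adjacent in the output})\ge2\bar\Phi\big(q_\alpha/\sqrt{v(\bar w)}\big).
\]
For suitable star models the right-hand side tends to one as $d\to\infty$.
\end{corollary}

This does not contradict the consistency result in \citet[Section 5.3]{EGR}, where the level tends to zero with $n$.

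In applications, the empirical variogram is computed from ranks. Given $N$ independent copies of a vector $\X$, let $r_{tk}$ be the rank of $X_{tk}$ in the $k$th column, counted from the top, and put
\[
\hat X_{tk}=\log\{(N+1)/r_{tk}\},\qquad I_k=\{t:r_{tk}\le m\}.
\]
The rank-based test is~\eqref{eq:test} with $\hat\Gamma^{(k)}$ computed from $(\hat\X_t:t\in I_k)$ and with $n=|\bigcup_kI_k|$. It fails in the same way.

\begin{proposition}\label{prop:ranks}
Fix $\alpha,\gamma\in(0,1)$ and let $m=\lfloor N^\gamma\rfloor$. There are SCMs of the form~\eqref{eq:star}, one for each $d$, such that
\[
\lim_{d\to\infty}\liminf_{N\to\infty}\PP(\text{the rank-based test rejects }Y_2\perp_eY_3\mid Y_1)=1.
\]
\end{proposition}

\subsection{Optimal weights}

In Example~\ref{ex:cluster}, the loss disappears if the whole cluster receives the weight of a single node. One may hope that good weights always exist. The next result shows that they do not, and it determines the exponent of the remaining loss.

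\begin{thm}\label{thm:weights}
\leavevmode
\begin{enumerate}
\item[(a)] There is a constant $c>0$ such that, for all sufficiently large $d$, the star model with $\sigma_2^2=\dots=\sigma_d^2=\frac89\log d$ satisfies
\[
v(w)\ge\frac{c\,d^{2/3}}{\log d}\qquad\text{for all }w\in\RR^d\text{ with }\one^\top w=1.
\]
\item[(b)] For every $d\ge3$ and every $\Gamma$ there are nonnegative weights $w$ with $\one^\top w=1$ such that, for all $i,j,S$,
\[
v(w)\le11\,d^{2/3}(\log d)^2.
\]
\end{enumerate}
\end{thm}

By Slutsky's lemma, the lower bound also applies to data-dependent weights that sum to one and converge in probability to a constant vector.

\section{An estimator that attains the Gaussian variance bound}\label{sec:new}

\subsection{Construction}

Let $K$ be the almost surely unique index of the largest component of $\Y$. By Lemma~\ref{lem:geom}, the gradient of the log-density of $\Z$ is $-(\Z-p_K)$. Integration by parts gives $\Cov(\Z-p_K,\Z)=I$, which in the original coordinates reads
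\[
\Theta\,\Cov(C\Y)=C+\Cov(e_K,C\Y).
\]
Although the points $p_k$ are unknown, the index $K$ is observed. We thus have a linear equation for $\Theta$ in which each observation is used exactly once.

\begin{definition}
Let $K_t$ be the index of the largest component of $\Y_t$, let $\bar\Y$ be the sample mean, and put
\[
T=\sum_{t=1}^nC(\Y_t-\bar\Y)(\Y_t-\bar\Y)^\top C,\qquad R=\sum_{t=1}^nCe_{K_t}(\Y_t-\bar\Y)^\top C.
\]
The argmax estimator of the precision matrix is
\begin{equation}\label{eq:est}
\tilde\Theta=\sym\big\{(n-d-1)T^++RT^+\big\}.
\end{equation}
We write $\tilde\Gamma_{kl}=(e_k-e_l)^\top\tilde\Theta^+(e_k-e_l)$ and $\tilde\zeta=\zeta(\tilde\Gamma)$.
\end{definition}

The first term in~\eqref{eq:est} would be the usual unbiased estimator if $C\Y$ were Gaussian. The second is the least squares coefficient matrix for regressing $e_K$ on $C\Y$. There is no tuning parameter, and the computation takes $O(nd^2+d^3)$ operations.

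\begin{thm}\label{thm:new}
Let $\Y_1,\dots,\Y_n$ be independent \HR{} Pareto vectors with an arbitrary variogram matrix $\Gamma$.
\begin{enumerate}
\item[(a)] If $n\ge d+4$, then $\EE\tilde\Theta=\Theta$ and, for all $x,y\in\RR^d$,
\[
\Var(x^\top\tilde\Theta y)\le\frac{(x^\top\Theta x)(y^\top\Theta y)+(x^\top\Theta y)^2}{n-d-3}.
\]
\item[(b)] For every symmetric $d\times d$ matrix $D$, the variable $\sqrt n\tr\{D(\tilde\Theta-\Theta)\}$ converges as $n\to\infty$ to a centered normal distribution with variance at most $2\tr(D\Theta D\Theta)$.
\item[(c)] With probability tending to one, $\tilde\Gamma$ is a variogram matrix. For all $i,j,S$, we have $\sqrt n(\tilde\zeta-\zeta)\to N(0,\tilde v)$ in distribution, with $\tilde v\le1$.
\end{enumerate}
\end{thm}

The bound in (b) is the asymptotic variance of the inverse sample covariance matrix of Gaussian data with precision matrix $\Theta$. By the delta method, every smooth function of $\Gamma$ is therefore asymptotically estimated at least as precisely as from $n$ Gaussian observations. By (c), the test~\eqref{eq:test} with $\tilde\zeta$ in place of $\hat\zeta_{\bar w}$ has limiting rejection probability at most $\alpha$ at every \HR{} null distribution.

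The reason for these bounds is that $\max_k\varphi_k$ is a standard Gaussian density times a log-convex function. Such a factor can only increase the covariance of $\Z$, and it can only decrease the covariance of the score $\Z-p_K$. Both effects work in favor of~\eqref{eq:est}.

\subsection{Optimality}

An estimator is regular at $\Gamma$ if the limit law of its error, multiplied by $\sqrt n$, is unchanged under perturbations of $\Gamma$ of order $n^{-1/2}$ \citep[Section 8.5]{vdV}. This excludes superefficiency at individual parameters.

\begin{thm}\label{thm:lower}
Fix $d\ge3$ and $i,j,S$. The estimator $\tilde\zeta$ is regular at every $\Gamma$. If any estimator of $\zeta$ is regular at every $\Gamma$ and its limit law has variance $v^*(\Gamma)$, then
\[
\liminf_{\epsilon\to0}v^*(\epsilon^2\Gamma_0)\ge1\qquad\text{for every variogram matrix }\Gamma_0.
\]
Consequently, the smallest worst-case asymptotic variance among regular estimators equals one, and $\tilde\zeta$ attains it.
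\end{thm}

Rescaling $\Gamma$ does not change $\rho_{ij\mid S}$, so the same conclusion holds when the worst case is taken over the null hypothesis only.

\begin{remark}
Theorems~\ref{thm:new} and~\ref{thm:lower} assume exact Pareto samples, as the conjecture does. We have not analyzed how rank transformation or a finite threshold affects $\tilde\Theta$.
\end{remark}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:geom}}
\begin{proof}
Since $LL^+=C$, the definition of $\Z$ gives
\begin{equation}\label{eq:incr}
Y_l-Y_k=\ip{\Z-p_k}{p_l-p_k}-\Gamma_{kl}/2=\log\{\varphi_l(\Z)/\varphi_k(\Z)\}.
\end{equation}
Thus $U$ does not depend on $k$. Now condition on $Y_k>0$. The vectors $p_l-p_k$, $l\ne k$, form a basis, so comparing~\eqref{eq:incr} with the law of $\W^k$ shows that $\Z\sim N(p_k,I)$. Moreover, $e^{-Y_k}$ is uniform on $(0,1)$ and independent of $\Z$. Hence $(\Z,U)$ has conditional density one on $\{0<u<\varphi_k(z)\}$, and unconditional density $1/\theta$ on this set. The $d$ sets cover the support.
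\end{proof}

\subsection{Proof of Lemma~\ref{lem:diff}}
\begin{proof}
Let $x,y$ be the unit vectors in the directions of the two residuals. They are linearly independent, and $\rho=\rho_{ij\mid S}=\ip xy$. Replacing $\Gamma$ by $\Gamma[I+B]$ replaces the Euclidean inner product by the one with matrix $I+B$. The vectors $x,y$ are orthogonal to all differences $p_k-p_l$ with $k,l\in S$. The correction term in the Schur complement that defines the partial covariances is therefore $O(\|B\|^2)$. Up to such terms, the new partial correlation equals
\[
\rho+x^\top By-\tfrac\rho2(x^\top Bx+y^\top By).
\]
With the orthonormal vectors $f_\pm=(x\pm y)/|x\pm y|$, this is
\[
\rho+\tfrac12(1-\rho^2)(f_+^\top Bf_+-f_-^\top Bf_-).
\]
The derivative of $\artanh$ at $\rho$ is $(1-\rho^2)^{-1}$, so the claim holds with $a=(f_++f_-)/\sqrt2$ and $b=(f_+-f_-)/\sqrt2$. If $\rho=0$, then $(a,b)=(x,y)$.
\end{proof}

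\subsection{Proof of Proposition~\ref{prop:clt}}
\begin{proof}
By~\eqref{eq:incr}, $\hat\Gamma^{(k)}=\Gamma[\hat B_k]$, where $\hat B_k$ is the sample covariance matrix of those $\Z_t$ with $Y_{tk}>0$. These vectors have law $N(p_k,I)$, and their proportion tends to $1/\theta$. Define
\[
g_k(z,u)=1\{0<u<\varphi_k(z)\}\,H_k(z).
\]
With respect to Lebesgue measure, $\int g_k=0$ and $\int g_kg_l=c_{kl}$. Lemma~\ref{lem:diff} yields
\begin{equation}\label{eq:lin}
\sqrt n(\hat\zeta_w-\zeta)=\frac\theta{\sqrt n}\sum_{t=1}^n\sum_{k\in V}w_kg_k(\Z_t,U_t)+o_\PP(1).
\end{equation}
Since $(\Z,U)$ has density $1/\theta$, the central limit theorem gives~\eqref{eq:v}.

If $p_k-p_l$ is orthogonal to $a$ and $b$, then $H_k=H_l$ and the integral defining $c_{kl}$ factorizes. The coordinates along $a,b$ contribute one, and the others contribute $\chi_{kl}$.

Finally, under $\varphi_k$ the variable $H_k$ is a product of two independent standard normal variables, each of which has $L^{2q}$-norm at most $\sqrt{2q}$. Hence $\int\min(\varphi_k,\varphi_l)H_k^2\le1$, and by H\"older's inequality
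\[
\int\min(\varphi_k,\varphi_l)H_k^2\le\Big(\int\varphi_k|H_k|^{2q}\Big)^{1/q}\chi_{kl}^{1-1/q}\le4q^2\chi_{kl}^{1-1/q}.
\]
The same bounds hold for $H_l$, and~\eqref{eq:holder} follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equal}}
\begin{proof}
(a) For $h=d-2$, the limit in~\eqref{eq:cluster} equals $1+2(d-3)^2/d^2$. This settles $d\ge4$.

For $d=3$, let $\sigma_2=\sigma_3=\sigma\to0$. Let $G=(G_1,G_2)$ be standard normal in the coordinates $a,b$, and put $\mu=\EE|G_1|$. We use that $\EE|G_1|^3=2\mu$ and $\EE|G_1|^5=8\mu$. Centering the integral at the midpoint of $p_k$ and $p_l$ gives, with $\delta=p_k-p_l$,
\begin{align*}
c_{kl}&=\EE\big[e^{-|\ip G\delta|/2-|\delta|^2/8}(G_1^2-\delta_1^2/4)(G_2^2-\delta_2^2/4)\big]\\
&=1-\tfrac12\EE\big[|\ip G\delta|\,G_1^2G_2^2\big]+O(\sigma^2).
\end{align*}
Thus $c_{12}=c_{13}=1-\mu\sigma+O(\sigma^2)$. For $c_{23}$, a rotation by $\pi/4$ turns the last expectation into
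\[
\sqrt2\,\sigma\,\EE\big[|G_1|(G_1^2-G_2^2)^2\big]/4=7\sqrt2\,\mu\sigma/4.
\]
Furthermore, $\theta=1+\sigma\EE\max(0,G_1,G_2)+O(\sigma^2)$. By symmetry, this expected maximum is half the expected range, and the range of three numbers is half the sum of their pairwise distances. It therefore equals $(2+\sqrt2)\mu/4$. Altogether,
\[
v(\bar w)=1+\mu\sigma\Big\{\frac{2+\sqrt2}4-\frac29\Big(2+\frac{7\sqrt2}8\Big)\Big\}+O(\sigma^2)
=1+\frac{1+\sqrt2}{18}\,\mu\sigma+O(\sigma^2),
\]
which exceeds one for small $\sigma$.

(b) The choice $h=\lfloor2d/3\rfloor$ in~\eqref{eq:cluster} gives the lower bound within the star models.

For the upper bound, fix $r,\epsilon>0$ and consider any $\Gamma,i,j,S$. Call $k$ crowded if at least $\epsilon d$ of the points lie within distance $r$ of $p_k$. Let $\beta d$ be the number of crowded nodes. Choose a maximal set of crowded points with mutual distances greater than $2r$. The balls of radius $r$ around them are disjoint, so there are at most $1/\epsilon$ chosen points. Every crowded point is within distance $2r$ of one of them. For a chosen point $p_l$, the Cauchy--Schwarz inequality and the identity $\int\varphi_k^2/\varphi_l=e^{\Gamma_{kl}}$ give
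\[
\int\max_{k:\Gamma_{kl}\le4r^2}\varphi_k\le\Big(\sum_{k:\Gamma_{kl}\le4r^2}\int\frac{\varphi_k^2}{\varphi_l}\Big)^{1/2}\le\sqrt d\,e^{2r^2}.
\]
Therefore $\theta\le(1-\beta)d+\sqrt d\,e^{2r^2}/\epsilon$.

There are $\beta^2d^2$ ordered pairs of crowded nodes. At most $2\epsilon d^2$ other ordered pairs are within distance $r$. For all remaining pairs,~\eqref{eq:holder} with $q=2$ gives $|c_{kl}|\le16\{2\bar\Phi(r/2)\}^{1/2}$. Hence
\[
\frac{v(\bar w)}d\le\Big(1-\beta+\frac{e^{2r^2}}{\epsilon\sqrt d}\Big)\Big(\beta^2+2\epsilon+16\{2\bar\Phi(r/2)\}^{1/2}\Big).
\]
Take the supremum over $\beta\in[0,1]$, let $d\to\infty$, and then let $r\to\infty$ and $\epsilon\to0$. The result is $\max_\beta(1-\beta)\beta^2=4/27$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pc}}
\begin{proof}
Both algorithms remove the edge only if the test accepts for some nonempty $S\subseteq V\setminus\{2,3\}$. If $1\notin S$, the inner product of the residuals of $p_2$ and $p_3$ is the squared distance from $p_1$ to the affine hull of $\{p_k:k\in S\}$. It is positive, so the test rejects with probability tending to one. If $1\in S$, then $(a,b)=(u_2,u_3)$. By~\eqref{eq:lin}, the finitely many test statistics for such sets differ by $o_\PP(1)$. The probability that they all reject thus tends to $2\bar\Phi(q_\alpha/\sqrt{v(\bar w)})$. The last claim follows from Theorem~\ref{thm:equal}(b).
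\end{proof}

\subsection{Proof of Proposition~\ref{prop:ranks}}
\begin{proof}
Take $\sigma_2=\sigma_3=1$. Choosing the other parameters as in Example~\ref{ex:cluster} with $h=\lfloor2d/3\rfloor$, we can ensure for large $d$ that
\[
v'=\frac\theta{d^2}\sum_{k,l\notin\{2,3\}}\chi_{kl}\ge\frac d{10}.
\]
We fix this model and let $N\to\infty$.

We first bound the errors $\Delta_{tk}=\hat X_{tk}-X_{tk}$ for $k\le3$. Let $F_k$ be the distribution function of $X_k$, and put $X^*_{tk}=-\log\{1-F_k(X_{tk})\}$. Since the Gaussian noise has all exponential moments, $-\log\{1-F_k(x)\}=x+O(e^{-qx})$ as $x\to\infty$, for every $q>0$. The largest absolute Gaussian noise term in the sample is $O_\PP(\sqrt{\log N})$. With probability tending to one, all components of all observations in $\bigcup_lI_l$ therefore exceed $\frac12(1-\gamma)\log N$, and $X^*_{tk}-X_{tk}=O(1/N)$ uniformly over these observations.

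By R\'enyi's representation, the $r$th largest of $X^*_{1k},\dots,X^*_{Nk}$ is $\sum_{s=r}^NE_s/s$, with independent standard exponential variables $E_s$. Its difference from $\log\{(N+1)/r\}$ has mean $O(1/r)$ and second moment $O(1/r)$. By Kolmogorov's inequality, the largest absolute difference over $r>m$ is $O_\PP(m^{-1/2})$. Summing over the ranks gives, for every $l\in V$,
\begin{equation}\label{eq:rankerr}
\sum_{t\in I_l}\Delta_{tk}^2=O_\PP(\log N),\qquad \frac1m\sum_{t\in I_l}|\Delta_{tk}|^{3/2}=O_\PP(m^{-3/4}).
\end{equation}

For $l\ne2$, the variables $(\varepsilon_{t2})_t$ are independent of $I_l$ and $(\Delta_{t1},\Delta_{t3})_t$ jointly. For $l=2$, condition on the second column of the data. The $\varepsilon_{t2}$ are then independent with law $N(1,1)$ truncated from above at $X_{t2}+1/2$, and the truncation points tend to infinity on $I_2$. In both cases their sample variance on $I_l$ tends to one and their third absolute sample moment is $O_\PP(1)$. The same holds with $2$ and $3$ interchanged. By~\eqref{eq:rankerr}, the sample variances of $\hat X_2-\hat X_1$ and $\hat X_3-\hat X_1$ on each $I_l$ tend to one.

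Write $\cov_l$ for the sample covariance on $I_l$. It follows that $\hat\rho_{23\mid1}=\{1+o_\PP(1)\}\,d^{-1}\sum_ls_l$, where
\begin{align*}
s_l&=\cov_l(\hat X_2-\hat X_1,\hat X_3-\hat X_1)\\
&=\cov_l(\varepsilon_2,\varepsilon_3)+\cov_l(\varepsilon_2,\Delta_3-\Delta_1)+\cov_l(\varepsilon_3,\Delta_2-\Delta_1)+O_\PP(m^{-1}\log N).
\end{align*}
For $l\neq 2$, the second term is $O_\PP(m^{-1}\sqrt{\log N})$ by independence and~\eqref{eq:rankerr}. For $l=2$, it is $O_\PP(m^{-1/2})$ by H\"older's inequality and~\eqref{eq:rankerr}. The third term is symmetric. The first term is always $O_\PP(m^{-1/2})$, because one of the two noise columns is independent of the other and of $I_l$ jointly. Hence $B_N=\sqrt m(s_2+s_3)$ is tight. It depends on the first three columns only, so its law does not depend on $d$. For $l\notin\{2,3\}$,
\[
s_l=\frac1m\sum_{t\in I_l}\varepsilon_{t2}\varepsilon_{t3}+o_\PP(m^{-1/2}).
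\]

Consistency of the empirical tail dependence function \citep[Section 7.2]{HF} gives $n/m\to\theta$ and $|I_k\cap I_l|/m\to\chi_{kl}$ in probability. Apply the central limit theorem conditionally on the sets $I_l$, $l\notin\{2,3\}$. We obtain
\[
\sqrt{n-4}\,\artanh\hat\rho_{23\mid1}=G_N+\frac{\sqrt\theta}dB_N+o_\PP(1),\qquad G_N\to N(0,v').
\]
The claim follows since $v'\ge d/10$, $\sqrt\theta/d\le d^{-1/2}$, and $(B_N)$ is tight uniformly in $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}

We use the following result of \citet{Chen}.

\begin{lemma}\label{lem:chen}
Let $G$ be a standard Gaussian vector and let $\psi$ be convex and Lipschitz. Then $\ell(t)=t^{-1}\log\EE e^{t\psi(G)}$, with $\ell(0)=\EE\psi(G)$, is convex on $\RR$.
\end{lemma}

For the reader's convenience, we recall why this holds. Let $G$ be the endpoint of a Brownian motion on $[0,1]$, and let $u$ range over square integrable adapted drifts. The variational formula of \citet{BD} gives
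\[
\ell(t)=\begin{cases}
\sup_u\EE\big[\psi(G+t\int u)-\frac t2\int|u|^2\big],&t>0,\\[2pt]
\inf_u\EE\big[\psi(G+\int u)+\frac1{2|t|}\int|u|^2\big],&t<0.
\end{cases}
\]
The first line is a supremum of convex functions of $t$, the second is a partial infimum of a jointly convex function, and $\ell$ is analytic at zero.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
(a) Put $s=\sqrt{2\log d}$, so that the common parameter is $\sigma=2s/3$. Any two leaves have extremal correlation $\chi=2\bar\Phi(\sigma/\sqrt2)$. With the functions $g_k$ from~\eqref{eq:lin} and the norm of Lebesgue $L^2$,
\[
v(w)=\theta\Big\|\sum_kw_kg_k\Big\|^2.
\]
This is convex in $w$ and invariant under permutations of the nodes $4,\dots,d$. We may therefore assume that these nodes have equal weights, with total $w_0$. Let $g_0$ be the average of $g_4,\dots,g_d$. By Proposition~\ref{prop:clt},
\[
\|g_0\|^2\ge\chi,\qquad\ip{g_0}{g_1}=2\bar\Phi(\sigma/2),\qquad|\ip{g_0}{g_k}|\le64\chi^{3/4},\quad k=2,3.
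\]
Since $\bar\Phi(x)\asymp x^{-1}e^{-x^2/2}$ for $x\ge1$, we have $\bar\Phi(\sigma/2)/\sqrt\chi=O(\sigma^{-1/2})$. The inner products among $g_1,g_2,g_3$ tend to zero by~\eqref{eq:holder}. Thus the Gram matrix of the unit vectors $g_0/\|g_0\|,g_1,g_2,g_3$ tends to the identity. For large $d$, as $w_0+w_1+w_2+w_3=1$,
\[
v(w)\ge\frac\theta2(\chi w_0^2+w_1^2+w_2^2+w_3^2)\ge\frac{\theta\chi}8.
\]

To bound $\theta$, split the integral of $\max_{k\ge2}\varphi_k$ according to the maximizing leaf. With independent standard normal variables $G_k$,
\[
\theta\ge(d-1)\PP\Big(G_2+\sigma>\max_{k\ge3}G_k\Big)\ge(d-1)\bar\Phi(s/3)\{1-d\bar\Phi(s)\}.
\]
The last factor is at least $1/2$. Moreover, $\bar\Phi(s/3)\asymp d^{-1/9}/s$ and $\chi\asymp d^{-2/9}/s$. Hence $\theta\chi$ is at least a constant multiple of $d^{2/3}/\log d$.

(b) Let $w$ minimize $\int g^2$ over all probability vectors, where $g=\sum_kw_k\sqrt{\varphi_k}$, and let $\kappa$ be the minimum. Then $\kappa\ge\sum_kw_k^2\ge1/d$. We first prove that
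\begin{equation}\label{eq:cap}
\theta\kappa\le d^{2/3}.
\end{equation}
In the terminology of \citet{Cs}, the argument compares the R\'enyi capacities of orders $1/2$ and $3/2$ of the family $(\varphi_k)$.

The first-order condition at the minimum gives $\int g\sqrt{\varphi_k}\ge\kappa$ for every $k$. The function $Q=g^2/\kappa$ is a probability density. Fix $k$ and put
\[
\psi=\log\frac Q{\varphi_k}=2\log\sum_lw_l\sqrt{\varphi_l/\varphi_k}-\log\kappa.
\]
Each $\log(\varphi_l/\varphi_k)$ is affine, so $\psi$ is convex and Lipschitz. Apply Lemma~\ref{lem:chen} under the Gaussian density $\varphi_k$. We have
\[
\ell(1)=0,\qquad\ell(1/2)=2\log\int\sqrt{Q\varphi_k}\ge\log\kappa.
\]
Convexity gives $\ell(1/2)\le\frac23\ell(1)+\frac13\ell(-1/2)$. Therefore $\ell(-1/2)\ge3\log\kappa$, that is,
\[
\int\varphi_k^{3/2}Q^{-1/2}\le\kappa^{-3/2}.
\]
By Jensen's inequality under $Q$,
\[
\theta=\int\max_k\frac{\varphi_k}Q\,Q\le\Big\{\sum_k\int\Big(\frac{\varphi_k}Q\Big)^{3/2}Q\Big\}^{2/3}\le\frac{d^{2/3}}\kappa,
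\]
which is~\eqref{eq:cap}.

Since $\chi_{kl}\le\int\sqrt{\varphi_k\varphi_l}$, we have $\sum_{k,l}w_kw_l\chi_{kl}\le\kappa$. Using~\eqref{eq:holder} with $q=\log d$ and the concavity of $x\mapsto x^{1-1/q}$, we conclude that
\[
v(w)\le4q^2\theta\kappa^{1-1/q}\le4q^2d^{2/3}d^{1/q}=4e\,d^{2/3}(\log d)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:new}}

Call a probability density $f$ on a Euclidean space a convex tilt if $f(z)=\exp\{\psi(z)-|z|^2/2\}$ for a convex Lipschitz function $\psi$. For a vector field $F$ with Jacobian $\nabla F$, define almost everywhere
\[
\delta F=\ip{z-\nabla\psi}F-\dv F.
\]
The first part of the next lemma is the classical Bochner identity, with a term of known sign omitted.

\begin{lemma}\label{lem:tilt}
Let $Z$ have a density $f$ that is a convex tilt.
\begin{enumerate}
\item[(i)] If $F$ is smooth and $F,\nabla F\in L^2(f)$, then
\[
\EE\,\delta F=0,\qquad\EE(\delta F)^2\le\EE|F|^2+\EE\tr\{(\nabla F)^2\}.
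\]
\item[(ii)] If $\Pi$ is an orthogonal projection of rank $\nu$, then $|\Pi Z|^2$ is stochastically at least as large as a chi-squared variable with $\nu$ degrees of freedom.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose first that $\psi$ is smooth and $F$ has compact support. Integration by parts gives $\EE[g\,\delta F]=\EE\ip{\nabla g}F$ for smooth $g$, and in particular $\EE\,\delta F=0$. We also have
\[
\partial_k\delta F=\{(I-\nabla^2\psi)F\}_k+\delta(\partial_kF).
\]
Two integrations by parts therefore yield
\[
\EE(\delta F)^2=\EE[F^\top(I-\nabla^2\psi)F]+\EE\tr\{(\nabla F)^2\},
\]
and $\nabla^2\psi$ is positive semidefinite.

For general $\psi$, use mollifications. They are convex and converge uniformly, and their gradients converge boundedly almost everywhere. For general $F$, use smooth cut-offs $F_r$ such that $F_r\to F$ and $\nabla F_r\to\nabla F$ pointwise and in $L^2(f)$. Then $\delta F_r\to\delta F$ almost everywhere and $(\delta F_r)$ is bounded in $L^2(f)$. The mean converges by uniform integrability, and the inequality follows from Fatou's lemma.

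(ii) The density of $\Pi Z$ relative to the standard Gaussian measure on the range of $\Pi$ is an integral of convex functions, and hence convex. Its average at the points $ru$, over unit vectors $u$, is convex and even in $r\in\RR$. It is thus nondecreasing for $r\ge0$. So $|\Pi Z|^2$ has a nondecreasing likelihood ratio with respect to the chi-squared law, which implies stochastic ordering.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:new}]
By Lemma~\ref{lem:geom}, the density of $\Z$ is a convex tilt with
\[
\psi(z)=\max_k\{\ip z{p_k}-|p_k|^2/2\}+\text{const},
\]
and $\nabla\psi(\Z)=p_K$ by~\eqref{eq:incr}. Let $Z$ and $P$ be the $n\times(d-1)$ matrices with rows $\Z_t^\top$ and $p_{K_t}^\top$. The density of $Z$ is also a convex tilt, and the gradient of its convex function is $P$.

Put $r=n-d$ and let $J=I-\one\one^\top/n$. Define, almost surely,
\[
A=(Z^\top JZ)^{-1},\qquad\Omega=\sym\{(r-1)A+P^\top JZA\}.
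\]
We have $C(\Y_t-\bar\Y)=L(\Z_t-\bar\Z)$ and $Ce_k=(L^+)^\top p_k$. Hence $T^+=(L^+)^\top AL^+$ and $R=(L^+)^\top P^\top JZL^\top$, so that
\begin{equation}\label{eq:white}
\tilde\Theta-\Theta=(L^+)^\top(\Omega-I)L^+.
\end{equation}

(a) We start with the moments of $A$. Let $u$ be a unit vector and complete it to an orthonormal basis. Then $1/(u^\top Au)$ is the residual sum of squares for regressing the column $Zu$ on a constant and the other $d-2$ columns of $Z$ in this basis. Given these columns, $Zu$ has a density that is a convex tilt, and the residual projection has rank $r+1$. Since $r\ge4$, Lemma~\ref{lem:tilt}(ii) gives
\begin{equation}\label{eq:inv}
\EE\,u^\top Au\le\frac1{r-1},\qquad\EE(u^\top Au)^2\le\frac1{(r-1)(r-3)}.
\end{equation}
In particular, $\EE(\tr A)^2<\infty$.

Fix a symmetric matrix $M$ and consider the vector field $F(Z)=JZAM$ on $\RR^{n\times(d-1)}$. Put $N=JZA$ and $\Pi=J-JZAZ^\top J$. Then $N^\top N=A$, and $\Pi$ is an orthogonal projection of rank $r$ with $\Pi N=0$. The derivative of $F$ in the direction $H$ is $D_1H-D_2H$, where
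\[
D_1H=\Pi HAM,\qquad D_2H=NH^\top NM.
\]
These linear maps satisfy $D_1D_2=D_2D_1=0$ and $D_2^2H=(NMN^\top)H(AM)$. Their traces are $\tr D_1=r\tr(AM)$ and $\tr D_2=\tr(N^\top NM)=\tr(AM)$. Consequently,
\begin{gather*}
|F|^2=\tr(MAM),\qquad\dv F=(r-1)\tr(AM),\\
\tr\{(\nabla F)^2\}=r\tr(AMAM)+\{\tr(AM)\}^2.
\end{gather*}
Since $\ip ZF=\tr M$ and $\ip PF=\tr(P^\top JZAM)$, we obtain the exact identity
\begin{equation}\label{eq:delta}
\delta F=\tr\{M(I-\Omega)\}.
\end{equation}

The field $F$ is singular where $JZ$ loses rank, but Lemma~\ref{lem:tilt}(i) still applies. Indeed, replace $A$ by $(Z^\top JZ+\epsilon I)^{-1}$. The resulting fields $F_\epsilon$ are smooth, and both $|F_\epsilon|^2$ and $\|\nabla F_\epsilon\|$ are bounded by a constant multiple of $\tr A$, uniformly in $\epsilon$. By~\eqref{eq:inv} and dominated convergence, $F_\epsilon\to F$ and $\nabla F_\epsilon\to\nabla F$ almost everywhere and in $L^2$. We can then pass to the limit as in the proof of the lemma.

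It follows that $\EE\Omega=I$, which by~\eqref{eq:white} proves unbiasedness, and that
\begin{equation}\label{eq:varb}
\Var\tr(M\Omega)\le\EE\tr(MAM)+r\,\EE\tr(AMAM)+\EE\{\tr(AM)\}^2.
\end{equation}
Now take $M=\sym\{(L^+x)(L^+y)^\top\}$, so that $\tr(M\Omega)=x^\top\tilde\Theta y$. We can write $M=\lambda_1u_1u_1^\top+\lambda_2u_2u_2^\top$ with orthonormal $u_1,u_2$ and $\lambda_1\ge0\ge\lambda_2$. The mixed terms in $\tr(AMAM)$ and $\{\tr(AM)\}^2$ are then nonpositive. Both quantities are therefore at most $\sum_k\lambda_k^2(u_k^\top Au_k)^2$. By~\eqref{eq:inv} and~\eqref{eq:varb},
\[
\Var(x^\top\tilde\Theta y)\le\Big\{\frac1{r-1}+\frac{r+1}{(r-1)(r-3)}\Big\}\tr M^2=\frac{2\tr M^2}{r-3}.
\]
Finally, $2\tr M^2=(x^\top\Theta x)(y^\top\Theta y)+(x^\top\Theta y)^2$.

(b) Put $\xi=\Z-p_K$, $\mu=\EE\Z$ and $A_0=\Cov(\Z)^{-1}$. Lemma~\ref{lem:tilt}(i), applied to constant and linear fields, gives
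\[
\EE\xi=0,\qquad\EE\,\xi(\Z-\mu)^\top=I,\qquad\EE\ip\xi u^2\le1\quad\text{for }|u|=1.
\]
By the Cauchy--Schwarz inequality, $\Var\ip\Z u\ge1$ for every unit vector $u$. Thus $0\prec A_0\preceq I$.

For symmetric $M$, we can rewrite~\eqref{eq:delta} as
\[
\tr\{M(I-\Omega)\}=\tr\Big[\Big\{\sum_{t=1}^n\xi_t(\Z_t-\bar\Z)^\top-(r-1)I\Big\}AM\Big].
\]
The matrix in braces equals $\sum_t\{\xi_t(\Z_t-\mu)^\top-I\}+O_\PP(1)$, and $nA\to A_0$ in probability. With $F_0(z)=MA_0(z-\mu)$, it follows that
\begin{equation}\label{eq:infl}
\sqrt n\tr\{M(I-\Omega)\}=\frac1{\sqrt n}\sum_{t=1}^n\delta F_0(\Z_t)+o_\PP(1).
\end{equation}
By Lemma~\ref{lem:tilt}(i) and $A_0\preceq I$, the summands are centered with
\[
\EE(\delta F_0)^2\le\tr(MA_0M)+\tr(MA_0MA_0)\le2\tr M^2.
\]
The claim follows from~\eqref{eq:white} with $M=L^+D(L^+)^\top$, for which $\tr M^2=\tr(D\Theta D\Theta)$.

(c) By~\eqref{eq:infl}, $\Omega=I+O_\PP(n^{-1/2})$. When $\Omega$ is positive definite, $\tilde\Theta^+=L\Omega^{-1}L^\top$, and $\tilde\Gamma=\Gamma[\Omega^{-1}]$ is a variogram matrix. Lemma~\ref{lem:diff} gives
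\[
\tilde\zeta-\zeta=\tr\{M(I-\Omega)\}+O_\PP(n^{-1}),\qquad M=\sym(ab^\top).
\]
Since $2\tr M^2=1$, the result follows from~\eqref{eq:infl}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
The \HR{} Pareto densities form a smooth submodel of an exponential family with fixed support, so the model is differentiable in quadratic mean. Put $M=\sym(ab^\top)$.

The paths $\tau\mapsto\Gamma[I+\tau B]$, with $B$ symmetric, cover all directions in the parameter space. By the form of the log-density in Section~\ref{sec:prelim}, the score along such a path is $s(\Z)$, where $s(z)=z^\top Bz/2$ plus an affine function. By~\eqref{eq:infl}, $\tilde\zeta$ is asymptotically linear with influence function $\delta F_0$. Integration by parts gives
\[
\EE[s\,\delta F_0]=\EE\ip{\nabla s(\Z)}{MA_0(\Z-\mu)}=\tr(MB)=a^\top Bb.
\]
By Lemma~\ref{lem:diff}, this is the derivative of $\zeta$ along the path. Le Cam's third lemma shows that $\tilde\zeta$ is regular.

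For the lower bound, let $\Gamma=\epsilon^2\Gamma_0$ and $L=\epsilon L_0$. The matrix $M$ does not depend on $\epsilon$. Along the path $\Gamma_\tau=\Gamma[I+\tau M]$, the derivative of $\zeta$ at zero is $\tr M^2=1/2$. Let $\mathcal I_\epsilon$ be the Fisher information of this path at zero. The convolution theorem \citep[Theorem 8.8]{vdV} implies that the limit variance of a regular estimator is at least the Cram\'er--Rao bound of any submodel. Hence
\begin{equation}\label{eq:cr}
v^*(\epsilon^2\Gamma_0)\ge\frac1{4\mathcal I_\epsilon}.
\end{equation}

The vector $\Y$ is in one-to-one correspondence with $(\max_kY_k,L^+\Y)$, where $L$ is kept at its value for $\tau=0$. By Lemma~\ref{lem:geom}, the maximum is standard exponential and independent of $L^+\Y$, for every $\tau$. By the same lemma, the density of $L^+\Y$ is proportional to the maximum over $k$ of the densities of
\[
N\big(\epsilon m_k(\tau),\,I+\tau M\big),\qquad\text{where }\epsilon m_k(\tau)=-\tfrac12L^+\Gamma_\tau e_k.
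\]
The functions $m_k$ are affine and do not depend on $\epsilon$. Up to an additive constant, the score at $\tau=0$ is thus
\[
\tfrac12\xi^\top M\xi+\epsilon\ip{m_K'(0)}\xi,\qquad\xi=L^+\Y-\epsilon m_K(0).
\]
As $\epsilon\to0$, the density of $L^+\Y$ tends to that of a standard Gaussian vector $G$, and it is bounded by a constant multiple of $e^{-|x|^2/4}$ for $\epsilon\le1$. By dominated convergence,
\[
\mathcal I_\epsilon\to\Var\big(\tfrac12G^\top MG\big)=\tfrac12\tr M^2=\tfrac14.
\]
Together with~\eqref{eq:cr}, this proves the lower bound. The last assertion follows from Theorem~\ref{thm:new}(c).
\end{proof}

\end{document}
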